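\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TCB}{T_{\mathrm{CB}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
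\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal transport does not create information:\\ Total variation guarantees for conditional simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One can sample from the conditionals of a joint distribution by solving an optimal transport problem whose cost gives a small weight $t$ to the sampled variables, and then discarding the first block of the solution. The usual justification is an $L^2$ limit theorem for maps, which does not control the density of the samples. We show that entropic transport plans for separable costs satisfy an exact identity between mutual informations, and we deduce a theory of this sampler that needs no regularity of the maps. For every $t$, the sampler never reports more information about the parameter than the true posterior does. As $t\to0$, it converges in total variation for every dominated Bayesian model. In particular, the limit theorem of Carlier, Galichon and Santambrogio holds in total variation for all absolutely continuous measures with finite second moments. If the log-posterior is $L$-Lipschitz in the data and the reference is log-concave, the error in relative entropy is $O(L^2t)$. This rate is sharp and holds in infinite dimensions, for any prior with a fourth moment. Finally, we prove a non-parametric finite-sample bound in total variation for a Schr\"odinger bridge sampler computed by Sinkhorn's algorithm.
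\end{abstract}

\section{Introduction}
Let $\mu$ be the joint law of an observation $Y_1$ and a parameter $Y_2$. We would like to sample from the posterior $\mu(\cdot|x_1)$ at any observed value $x_1$, with an error that is small in total variation or in relative entropy. Such strong metrics control the probability of every posterior event, and they are the standard of accuracy in Bayesian inverse problems \citep{stuart}.

\paragraph{Sampling with a rescaled cost.}
Fix a reference measure $\rho_2$, such as a Gaussian, and let $T_t=(T_t^1,T_t^2)$ be the optimal map from $\rho=\mu_1\otimes\rho_2$ to $\mu$ for the cost
\begin{align}\label{eq:ct}
c_t(x,y)=\tfrac12\|x_1-y_1\|^2+\tfrac t2\|x_2-y_2\|^2\,.
\end{align}
By the argument of \citet{cgs}, $T_t$ converges in $L^2(\rho)$, as $t\to0$, to the conditional Brenier map $\TCB$, whose second block samples the posterior exactly. \citet{source} built a scalable method on this fact: estimate $T_t$ by Sinkhorn's algorithm, and evaluate its second block at the observation and a fresh reference draw. They obtained rates for Gaussian $\mu$. They left open a theory beyond Gaussians, and a version of the method based on Schr\"odinger bridges.

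\paragraph{The law of the output.}
Let $(X,Y)$ follow the transport plan. The method returns $Y_2$ as a posterior sample for $X_1$, although it is really a posterior sample for $Y_1$. Its accuracy is therefore the distance between $\mu$ and the \emph{crossed law}
\begin{align*}
q\defeq\Law(X_1,Y_2)\,.
\end{align*}
The displacement $X_1-Y_1$ is small, but it depends on $Y_2$, and an arbitrarily small displacement can move all the mass onto a null set. A bound on the density of $q$ thus seems to call for second-derivative estimates for a Monge--Amp\`ere equation that degenerates as $t\to0$. We show that no such estimates are needed.

\subsection*{Main contributions}
Our starting point is an identity for entropic plans (Theorem~\ref{thm:identity}). It implies that, for any cost of the form $c_1(x_1,y_1)+c_2(x_2,y_2)$, with or without regularization,
\begin{align}\label{eq:main}
I(X_1;Y_2)+I(Y_1;X_2)\le I(X_1;X_2)+I(Y_1;Y_2)\,,
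\end{align}
where $I$ is mutual information. The identity has four consequences.
\begin{enumerate}
\item \emph{No overconfidence.} For every model and all tuning parameters, the average information gain of the sampler is at most that of the true posterior (Corollary~\ref{cor:conservative}).
\item \emph{Convergence in total variation.} The sampler converges whenever $\mu\ll\mu_1\otimes\mu_2$, that is, whenever Bayes' formula applies. For the entropic sampler this condition is also necessary (Corollary~\ref{cor:tv}).
\item \emph{Sharp dimension-free rates.} If the log-posterior is $L$-Lipschitz in the data, then $\KL(q\|\mu)$ is $O(L^2t)$ for log-concave references and $O((L^2t)^{2/3})$ for arbitrary references and bounded costs (Theorem~\ref{thm:rates}). Neither exponent can be improved (Proposition~\ref{prop:lower}). The first rate also uses a pointwise Lipschitz estimate for Kantorovich potentials that holds for arbitrary discrete targets (Lemma~\ref{lem:stability}).
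\item \emph{Finite samples.} A Schr\"odinger bridge built from the Sinkhorn potentials attains a polynomial rate in total variation, whose exponent depends on the intrinsic dimension of the data (Theorem~\ref{thm:finite}). This exponent is slower than the classical one for conditional density estimation.
\end{enumerate}
All proofs are in the appendix.

\subsubsection*{Notation}
The data space $(\cX_1,\sd)$ and the parameter space $\cX_2$ are complete separable metric spaces. A probability measure $\mu$ on $\cX_1\times\cX_2$ has marginals $\mu_1,\mu_2$. We call it \emph{dominated} if $\mu\ll\mu_1\otimes\mu_2$. This holds if $\mu$ has a Lebesgue density, or if its mutual information $\KL(\mu\|\mu_1\otimes\mu_2)$ is finite. We normalize $\TV\in[0,1]$, so that Pinsker's inequality reads $2\TV^2\le\KL$. Both divergences are weakly lower semicontinuous.

\section{Background}\label{sec:background}

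\subsection{Optimal transport, with and without regularization}
Let $\rho,\mu$ be probability measures on $\cX_1\times\cX_2$. A cost is \emph{separable} if $c(x,y)=c_1(x_1,y_1)+c_2(x_2,y_2)$, with $c_1,c_2\ge0$ continuous and $c\in L^1(\rho\otimes\mu)$. For $\eps\ge0$, set
\begin{align*}
\OT_\eps\defeq\min_{\pi\in\Pi(\rho,\mu)}\int c\dd\pi+\eps\,\KL(\pi\|\rho\otimes\mu)\,,
\end{align*}
where $\Pi(\rho,\mu)$ is the set of couplings. For $\eps>0$ the minimizer is unique, and there are measurable $f,g$ such that \citep{nutz}
\begin{align}\label{eq:gibbs}
\dd\pi_\eps(x,y)=e^{(f(x)+g(y)-c(x,y))/\eps}\dd\rho(x)\dd\mu(y)\,.
\end{align}
We write $\pi_0$ for any weak cluster point of $\pi_\eps$ as $\eps\downarrow0$. Cluster points exist by tightness, and they attain $\OT_0$ \citep{bgn}. In particular, for the cost \eqref{eq:ct} and absolutely continuous $\rho$, the plan $\pi_0$ is the one induced by $T_t$. Below, a \emph{plan} means $\pi_\eps$ for some $\eps\ge0$.

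\subsection{The sampler}\label{sec:sampler}
In the Bayesian setting we take
\begin{align}\label{eq:bayes}
\rho=\mu_1\otimes\rho_2\,,\qquad c(x,y)=\tfrac12\sd(x_1,y_1)^2+t\,c_2(x_2,y_2)\,,
\end{align}
where $\mu_1$ has a finite second moment and $c_2\in L^1(\rho_2\otimes\mu_2)$ is continuous and nonnegative. Given $x_1$, the sampler draws $X_2\sim\rho_2$, draws $Y$ from the plan given $X=(x_1,X_2)$, and returns $Y_2$. The output has law $q(\cdot|x_1)$. Since $q$ and $\mu$ have the same first marginal, $\TV(q,\mu)$ and $\KL(q\|\mu)$ are the errors between conditionals, averaged over $x_1\sim\mu_1$.

When $\eps=0$ and $T_t$ exists, the output is $T_t^2(x_1,X_2)$. When $\eps>0$, we use the same weights as \citet{source}, but we draw from them instead of averaging over them.

\section{An information identity for transport plans}\label{sec:identity}
Call the law of $(X_1,X_2,Y_1,Y_2)$ a \emph{four-cycle} if, with respect to some product of four $\sigma$-finite measures, it has a density of the form
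\begin{align}\label{eq:cycle}
a(x_1,x_2)\,b(y_1,y_2)\,k_1(x_1,y_1)\,k_2(x_2,y_2)\,.
\end{align}
By \eqref{eq:gibbs}, an entropic plan between dominated measures for a separable cost is a four-cycle. No factor joins $x_1$ to $y_2$, or $y_1$ to $x_2$.

\begin{theorem}[Information identity]\label{thm:identity}
Every four-cycle satisfies, in $[0,\infty]$,
\begin{align*}
I(X_1;X_2)+I(Y_1;Y_2)=I(X_1;Y_2)+I(Y_1;X_2)+I(Y_1;Y_2|X)+I(X_1;X_2|Y)\,.
\end{align*}
Consequently, \eqref{eq:main} holds for all $\rho,\mu$, all separable costs and all plans $\pi_\eps$ with $\eps\ge0$.
\end{theorem}

\begin{corollary}[No overconfidence]\label{cor:conservative}
In the setting \eqref{eq:bayes}, for all $t>0$ and $\eps\ge0$,
\begin{align*}
\int\KL\bigl(q(\cdot|x_1)\,\|\,\mu_2\bigr)\dd\mu_1(x_1)\le\int\KL\bigl(\mu(\cdot|x_1)\,\|\,\mu_2\bigr)\dd\mu_1(x_1)\,.
\end{align*}
\end{corollary}
Indeed, the two sides are $I(X_1;Y_2)$ and $I(Y_1;Y_2)$, while $I(X_1;X_2)=0$. When differential entropies are finite, the corollary says that the approximate posterior has on average at least as much entropy as the true one. Simulation-based methods are known to produce overconfident posteriors \citep{hermans}. The corollary excludes this at the population level in the sense of entropy, though it makes no claim about the coverage of highest-density regions.

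\begin{remark}
Suppose that the plan for \eqref{eq:ct} is induced by a smooth diffeomorphism $T$, and that all entropies are finite. A change of variables shows that the gap in \eqref{eq:main} equals
\[
\E\log\frac{\det\nabla_{x_1}T^1\,\det\nabla_{x_2}T^2}{\det\nabla T}\,,
\]
which is nonnegative by Fischer's determinant inequality. Theorem~\ref{thm:identity} is a version of this computation that needs neither derivatives nor a Euclidean structure.
\end{remark}

\section{Theory for conditional simulation: The general case}\label{sec:theory}

\subsection{Convergence in total variation}
For transport plans, convergence of the first block in probability already forces strong convergence of the crossed law.

\begin{theorem}\label{thm:tv}
Let $\rho$ and $\mu$ be dominated. Let $T^1$ be a Borel map that pushes $\rho_1$ to $\mu_1$ and is injective on a Borel set of full $\rho_1$-measure. Consider any sequence of plans between $\rho$ and $\mu$, for arbitrary separable costs and regularization levels $\eps\ge0$. If $\sd(T^1(X_1),Y_1)\to0$ in probability, then
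\begin{align*}
\TV\bigl(\Law(T^1(X_1),Y_2),\,\mu\bigr)\to0\,.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:tv}
\begin{enumerate}
\item[(a)] In the setting \eqref{eq:bayes}, let $(t,\eps)\to(0,0)$ in any manner. If $\mu$ is dominated, then $\TV(q,\mu)\to0$. If it is not, then $\TV(q,\mu)$ is bounded away from zero over all $t,\eps>0$.
\item[(b)] Let $\rho,\mu$ be any absolutely continuous measures on $\R^{d_1+d_2}$ with finite second moments, and let $T_t$ be the optimal map for \eqref{eq:ct}. Let $\TCB^1$ be the Brenier map from $\rho_1$ to $\mu_1$. Then $(\TCB^1,T_t^2)_\sharp\rho\to\mu$ in total variation as $t\to0$.
\end{enumerate}
\end{corollary}
The cost $\sum_kt^{k-1}|x_k-y_k|^2$ is separable at every split of the coordinates. Together with the $L^2$ theorem of \citet{cgs}, Theorem~\ref{thm:tv} therefore gives the analogue of (b) for the Knothe--Rosenblatt map at every split.

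\subsection{Rates in relative entropy}
To obtain rates, we impose one condition. It concerns only the dependence of the posterior on the data.
\begin{description}
\item[(L)] $\mu(\mathrm{d}y_2|x_1)=w(x_1,y_2)\,\mu_2(\mathrm{d}y_2)$ for all $x_1\in\cX_1$, where $w>0$ is measurable and $\log w(\cdot,y_2)$ is $L$-Lipschitz for every $y_2$.
\end{description}
For example, let $Y_1=F(Y_2)+\varsigma\xi$ with $\xi$ standard Gaussian, where the forward map $F$ is bounded and measurable and the prior is arbitrary. Then $\nabla_{x_1}\log w=(F(y_2)-\E[F(Y_2)|Y_1=x_1])/\varsigma^2$, so \textbf{(L)} holds with $L=\operatorname{diam}(F(\cX_2))/\varsigma^2$. The posteriors may be multimodal or singular.

We measure the effect of regularization by the excess cost $\kappa\defeq\int c\dd\pi_\eps-\OT_0$, which vanishes for $\eps=0$. On a Hilbert space, we call $\rho_2$ \emph{log-concave} if all its finite-dimensional projections have log-concave densities. This includes nondegenerate Gaussian measures. We write $m_\rho$ and $m_\mu$ for the $L^4$ norms of $\|X_2-\E X_2\|$ and $\|Y_2-\E Y_2\|$. The main quantitative result is the following.

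\begin{theorem}[Dimension-free rates]\label{thm:rates}
Assume \eqref{eq:bayes} and \textbf{\upshape(L)}, and let $K\defeq\KL(q\|\mu)+I(Y_1;X_2)$.
\begin{enumerate}
\item[(i)] Let $\cX_2$ be a separable Hilbert space, $c_2=\frac12\|x_2-y_2\|^2$, $\rho_2$ log-concave, and $m_\rho,m_\mu<\infty$. Then
\begin{align*}
K\le144\,m_\rho m_\mu\,L^2t+L\sqrt{2\kappa}\,.
\end{align*}
\item[(ii)] Let $\rho_2$ be arbitrary and $0\le c_2\le D$. Then
\begin{align*}
K\le2\,(DL^2t)^{2/3}+2L\sqrt\kappa\,.
\end{align*}
\end{enumerate}
\end{theorem}

The term $I(Y_1;X_2)$ measures calibration. If $T_t$ is invertible, then $X_2=(T_t^{-1})^2(Y)$ is the vector rank of the true parameter. For any Borel set $B$, the region $\{y_2:(T_t^{-1})^2(y_1,y_2)\in B\}$ then has posterior probability within $\sqrt{K/2}$ of $\rho_2(B)$, on average over $y_1$.

The theorem combines two estimates. The first follows from the information identity. We state it for a general kernel, since we will reuse it with samples.

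\begin{prop}\label{prop:transfer}
Let $(X,Y)$ be a four-cycle. Let $\sfp(\cdot|x_1)=e^{\ell(x_1,\cdot)}\Law(Y_2)$ be a Markov kernel, where $\ell$ is measurable and $\ell(\cdot,y_2)$ is $L$-Lipschitz for every $y_2$. Write $\cE(A,B)\defeq\E\,\KL(\Law(B|A)\|\sfp(\cdot|A))$. Then
\begin{align*}
\cE(X_1,Y_2)+I(Y_1;X_2)\le\cE(Y_1,Y_2)+I(X_1;X_2)+L\,\E\,\sd(X_1,Y_1)\,.
\end{align*}
\end{prop}

The second limits how much cost can be saved by moving the data. Set
\[
\mathcal W\defeq\int\min_{\pi\in\Pi(\rho_2,\mu(\cdot|x_1))}\Bigl(\int c_2\dd\pi\Bigr)\dd\mu_1(x_1)\,,\qquad\Delta\defeq\bigl(\E\,\sd(X_1,Y_1)^2\bigr)^{1/2}\,.
\]

\begin{prop}\label{prop:saving}
Under the assumptions of Theorem~\ref{thm:rates}(i), every coupling $(X,Y)$ of $\rho$ and $\mu$ satisfies $\mathcal W-\E\,c_2(X_2,Y_2)\le72\,m_\rho m_\mu\,L\,\Delta$.
\end{prop}

\subsection{Optimality of the rates}
Both exponents in Theorem~\ref{thm:rates} are attained, even for the weaker loss $\TV^2$. In particular, a condition on the reference is necessary for the rate $t$.

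\begin{prop}\label{prop:lower}
There is a universal $c_0>0$ with the following property. Let $L\ge1$, $0<t\le L^{-2}$, $\eps=0$, and use the cost \eqref{eq:ct}.
\begin{enumerate}
\item[(i)] For $\rho_2$ uniform on $[0,1]$, some $\mu$ on $[0,1]^2$ satisfies \textbf{\upshape(L)} and $\TV(q,\mu)^2\ge c_0L^2t$.
\item[(ii)] For $\rho_2$ uniform on $\{0,1\}$, some $\mu$ on $[0,1]\times\{0,1\}$ satisfies \textbf{\upshape(L)} and $\TV(q,\mu)^2\ge c_0(L^2t)^{2/3}$.
\end{enumerate}
\end{prop}

\subsection{The choice of regularization}
Suppose that $\mu$ has compact support in $\R^d$, the cost is \eqref{eq:ct}, and $t,\eps\le1/2$. Partition the support into $N=O(\eps^{-d})$ cells of diameter $\eps$. In an optimal plan, resample $Y$ from $\mu$ conditioned on its cell. This changes the cost by $O(\eps)$ and gives a coupling whose relative entropy is at most $\log N$. Hence $\kappa=O(\eps\log(1/\eps))$, and the rate in Theorem~\ref{thm:rates}(i) is preserved when $\eps\log(1/\eps)\lesssim t^2$. Up to the logarithm, this is the rule $\eps\asymp t^2$ that \citet{source} derived for Gaussians. We do not claim that the dependence on $\eps$ is sharp.

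\section{A Schr\"odinger bridge estimator}\label{sec:finite}
Let $\cX_i=\R^{d_i}$ and $A_t=\operatorname{diag}(I_{d_1},\sqrt t\,I_{d_2})$. Draw $Y^{(1)},\dots,Y^{(n)}\sim\mu$ and $U^{(1)},\dots,U^{(n)}\sim\rho_2$ independently, and put $X^{(i)}=(Y_1^{(i)},U^{(i)})$. Let $\hat f,\hat g\in\R^n$ be the entropic potentials between the two empirical measures, for the cost \eqref{eq:ct} and some $\eps>0$. Fix $\tau\in(0,1/4]$, and set
\[
h^2\defeq\eps\tau(1-\tau)\,,\qquad\sigma^2\defeq h^2/t\,.
\]
Given a new observation $x_1$, the estimator runs the empirical Schr\"odinger bridge from time $\tau$ to time $1-\tau$. With $G,G'$ independent standard Gaussian vectors, it takes three steps:
\begin{enumerate}
\item draw $U\sim\rho_2$ and set $S'=(x_1,U)+hA_t^{-1}G$;
\item draw $j$ with probability proportional to $\exp\bigl(\hat g_j/\eps-c_t(S',Y^{(j)})/(\eps(1-\tau))\bigr)$;
\item return the second block of
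\[
Z'=\frac{\tau S'+(1-2\tau)Y^{(j)}}{1-\tau}+\sqrt{\frac{\eps\tau(1-2\tau)}{1-\tau}}\,A_t^{-1}G'\,.
\]
\end{enumerate}
Let $\hat q(\cdot|x_1)$ be the law of the output. We compare it with the smoothed posterior $\mu^\sigma(\cdot|x_1)\defeq\mu(\cdot|x_1)*N(0,\sigma^2I)$.

\begin{theorem}\label{thm:finite}
Assume \textbf{\upshape(L)}. Suppose that the supports of $\rho$ and $\mu$ can each be covered by $\cN$ sets of diameter at most $h$ in the norm $\|A_t\cdot\|$. Let $\Lambda\defeq\frac t2\E\|U^{(1)}-Y_2^{(1)}\|^2+\eps\log n$. Then, for a universal constant $C$,
\begin{align*}
\E\int\TV\bigl(\hat q(\cdot|x_1),\mu^\sigma(\cdot|x_1)\bigr)\dd\mu_1(x_1)\le C\Bigl(L\sqrt\Lambda+Lh\sqrt{d_1}+\frac{\tau\Lambda}{\eps}+\frac{\cN}{n}\Bigr)^{1/2}.
\end{align*}
\end{theorem}

The bound holds for all $t,\eps>0$, and its proof uses no stability estimate for the potentials. To read off a rate, suppose that $\rho_2$ and $\mu_2$ have bounded support, and that the support of $\mu_1$ is covered by $O(r^{-k})$ balls of radius $r$. Suppose also that $\int\TV(\mu^\sigma(\cdot|x_1),\mu(\cdot|x_1))\dd\mu_1\lesssim\sigma$, as holds when the posterior densities have bounded variation on average. Then $\cN\lesssim h^{-k}\sigma^{-d_2}$, and the choice $\eps\asymp t\asymp\tau^2\asymp n^{-4/(2+3k+d_2)}$ gives
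\begin{align}\label{eq:rate}
\E\int\TV\bigl(\hat q(\cdot|x_1),\mu(\cdot|x_1)\bigr)\dd\mu_1(x_1)\lesssim n^{-1/(2+3k+d_2)}\sqrt{\log n}\,.
\end{align}
The classical exponent for Lipschitz conditional densities is $1/(2+k+d_2)$, which \eqref{eq:rate} does not reach.

\begin{remark}
Sub-Gaussian $\mu_1$ and $\rho_2$ cost only further logarithms in \eqref{eq:rate}, with $k=d_1$. Condition both on balls of radius $O(\sqrt{\log n})$. This leaves the posteriors unchanged, and it changes the law of the whole experiment by $O(1/n)$ in total variation.
\end{remark}

\section{Related work}
\paragraph*{Limits of rescaled costs.}
The limit theorem of \citet{cgs} was extended to function spaces by \citet{hht} and to soft constraints by \citet{soft}; see \citet{survey} for a review. These results give weak convergence of plans or $L^2$ convergence of maps. \citet{bonnotte} obtained regular dependence on $t$ for smooth positive densities on the torus, using the Nash--Moser theorem. \citet{source} proved that $\|T_t-\TCB\|_{L^2(\rho)}^2\lesssim t^2$ for Gaussians. We know of no earlier total variation or entropy bound for the sampler outside such explicit or smooth settings.

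\paragraph*{Information inequalities and stability of potentials.}
As a statement about Markov random fields, Theorem~\ref{thm:identity} is an elementary Shannon-type identity. Its application to transport plans appears to be new. \citet{dm} used log-concavity to prove $L^2$ stability of potentials, and sharp Wasserstein forms were recently obtained by \citet{lm} and \citet{ww}. Those averaged bounds do not suffice here, because $Y_2$ may be a deterministic function of $(X_1,Y_1)$. Our pointwise estimate borrows a device from the complex Monge--Amp\`ere equation, namely comparison with a convex combination of the solution and an auxiliary solution \citep{kolodziej,glz}.

\paragraph*{Statistical guarantees for conditional simulation.}
The Sinkhorn bridge is due to \citet{pnw}, who analysed its convergence to the population bridge. The variance bound we use is of the kind found in \citet{ggnp}. \citet{martino} show that joint accuracy need not give conditional accuracy, and prove conditional bounds in maximum mean discrepancy. For conditional diffusion models, \citet{zhu} obtains near-optimal rates under smoothness assumptions. Theorem~\ref{thm:finite} is weaker in its exponent, but concerns an estimator whose only optimization step is Sinkhorn's algorithm.

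\section{Conclusion}
Separability of the cost imposes an exact balance of information on entropic transport plans. This balance makes the rescaled-cost sampler conservative, forces its convergence in total variation, and yields its sharp worst-case rates in $t$. Two questions remain. Does the finite-sample estimator attain the minimax rate? And does the rate $L^2t$ persist up to $\eps\asymp t$?

\appendix
\section{Proofs from Section~\ref{sec:identity}}
For a four-cycle, let $p(\cdots)$ denote the density of the listed variables with respect to the product of their one-variable marginals. These densities exist. Moreover, $p(x,y)$ still has the form \eqref{eq:cycle}, since one-variable factors can be absorbed into $a$ and $b$.

We call a positive random variable a \emph{likelihood ratio} if it is the density of some probability measure divided by the true density, evaluated at the random point. A likelihood ratio $J$ satisfies $\E J\le1$. Thus $-\log J$ has an integrable negative part, and its mean is a relative entropy in $[0,\infty]$.

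\begin{lemma}\label{lem:pointwise}
For a four-cycle, define
\[
J\defeq\frac{p(X,Y_1)\,p(X,Y_2)}{p(X)\,p(X,Y)}\,,\qquad J'\defeq\frac{p(X_1,Y)\,p(X_2,Y)}{p(Y)\,p(X,Y)}\,.
\]
These are likelihood ratios, with $-\E\log J=I(Y_1;Y_2|X)$ and $-\E\log J'=I(X_1;X_2|Y)$. Almost surely,
\begin{align}\label{eq:pointwise}
p(X_1,Y_2)\,p(Y_1,X_2)=p(X)\,p(Y)\,J\,J'\,.
\end{align}
\end{lemma}
\begin{proof}
The first assertions are the definition of conditional mutual information. For fixed $(y_1,x_2)$, the density \eqref{eq:cycle} is a function of $x_1$ times a function of $y_2$. For fixed $(x_1,y_2)$, it is a function of $x_2$ times a function of $y_1$. Hence
\[
p(x,y)\,p(y_1,x_2)=p(x,y_1)\,p(x_2,y)\,,\qquad p(x,y)\,p(x_1,y_2)=p(x,y_2)\,p(x_1,y)\,.
\]
Multiply these equations and divide by $p(x,y)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By \eqref{eq:pointwise},
\begin{align}\label{eq:logs}
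\log p(X)+\log p(Y)=\log p(X_1,Y_2)+\log p(Y_1,X_2)-\log J-\log J'\,.
\end{align}
Each of the six terms is minus the logarithm of a likelihood ratio, so we may take expectations term by term. This is the identity.

For \eqref{eq:main}, we may assume that the right side is finite, so that $\rho$ and $\mu$ are dominated. For $\eps>0$ the plan is a four-cycle, and the identity applies. The right side of \eqref{eq:main} does not depend on $\eps$, and the left side is weakly lower semicontinuous. This gives the case $\eps=0$.
\end{proof}

\section{Proofs from Section~\ref{sec:theory}}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The map $T^1$ has a Borel inverse almost everywhere, so replacing $X_1$ by $T^1(X_1)$ preserves four-cycles and domination. By Lusin's theorem, it also preserves weak convergence of couplings with fixed marginals. We may therefore assume $\rho_1=\mu_1$ and $T^1=\mathrm{id}$.

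Fix $\beta\in(0,1/2)$. We will find $\delta>0$, depending only on $\beta,\rho,\mu$, such that every four-cycle coupling of $\rho$ and $\mu$ satisfies
\begin{align}\label{eq:uniform}
\E[\sd(X_1,Y_1)\wedge1]<\delta\quad\Longrightarrow\quad\TV(q,\mu)\le4\beta+6\sqrt\beta\,.
\end{align}
This implication passes to weak limits, so it also covers $\eps=0$ and proves the theorem.

Choose a probability density $v$ with respect to $\mu_1\otimes\mu_2$ that has a Lipschitz logarithm and lies within $\beta^2$, in $L^1$, of the density of $\mu$. Choose $v'$ in the same way for $\rho$. Then $\E|v(Y)/p(Y)-1|\le\beta^2$. So $\log(v(Y)/p(Y))\ge-2\beta$ outside an event of probability $\beta$, and likewise for $v'(X)/p(X)$. If $\delta$ is small enough, then outside a further event of probability $\beta$,
\[
\log\frac{v(X_1,Y_2)\,v'(Y_1,X_2)}{v(Y)\,v'(X)}\ge-\beta\,.
\]
Consider the likelihood ratios $S=v(X_1,Y_2)/p(X_1,Y_2)$ and $S'=v'(Y_1,X_2)/p(Y_1,X_2)$. By \eqref{eq:pointwise}, there is an event $\Omega$ with $\PP(\Omega^c)\le3\beta$ on which
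\[
SS'JJ'=\frac{v(X_1,Y_2)\,v'(Y_1,X_2)}{p(Y)\,p(X)}\ge e^{-5\beta}\,.
\]
Let $\phi(s)=s-1-\log s$, so that $\phi(s)\ge\frac12(1-s)_+^2$. On $\Omega$,
\[
\phi(S)\le\phi(S)+\phi(S')+\phi(J)+\phi(J')\le S+S'+J+J'-4+5\beta\,.
\]
Each ratio has mean at most one. Thus $\E[\phi(S)\mathbf 1_\Omega]\le4\PP(\Omega^c)+5\beta\le17\beta$, and
\[
\TV\bigl(q,\,v\cdot(\mu_1\otimes\mu_2)\bigr)=\E(1-S)_+\le3\beta+\sqrt{34\beta}\,.
\]
Since $v\cdot(\mu_1\otimes\mu_2)$ is within $\beta$ of $\mu$, this proves \eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
(a) Given $\delta>0$, choose a Borel map $Q:\cX_1\to\cX_1$ with $N<\infty$ values such that $\E\,\sd(Y_1,Q(Y_1))^2\le\delta^2$. Build a competitor by drawing $X_1$ from $\mu_1$ conditioned on $\{Q=Q(Y_1)\}$, and $X_2\sim\rho_2$ independently. Its relative entropy is at most $\log N$. Hence the plan satisfies
\[
\tfrac12\Delta^2\le2\delta^2+t\int c_2\dd(\rho_2\otimes\mu_2)+\eps\log N\,.
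\]
So $\Delta\to0$, and Theorem~\ref{thm:tv} applies when $\mu$ is dominated. For $\eps>0$, formula \eqref{eq:gibbs} gives $q\ll\mu_1\otimes\mu_2$. Therefore $\TV(q,\mu)$ is at least the mass of the singular part of $\mu$.

(b) Compare $T_t$ with any coupling of $\rho$ and $\mu$ in which $Y_1=\TCB^1(X_1)$. This gives $\E\|X_1-Y_1\|^2\le W_2^2(\rho_1,\mu_1)+O(t)$. By tightness and Brenier's uniqueness theorem, $\Law(X_1,Y_1)$ converges weakly to $(\mathrm{id},\TCB^1)_\sharp\rho_1$. By Lusin's theorem, $Y_1-\TCB^1(X_1)\to0$ in probability. The map $\TCB^1$ is injective almost everywhere because $\mu_1$ is absolutely continuous, so Theorem~\ref{thm:tv} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Rearranging \eqref{eq:logs} and using the Lipschitz bound gives
\begin{multline*}
\bigl[\log p(X_1,Y_2)-\ell(X_1,Y_2)\bigr]+\log p(Y_1,X_2)-\log J-\log J'\\
\le\bigl[\log p(Y)-\ell(Y)\bigr]+\log p(X)+L\,\sd(X_1,Y_1)\,.
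\end{multline*}
Each bracket is minus the logarithm of a likelihood ratio. Their means are $\cE(X_1,Y_2)$ and $\cE(Y_1,Y_2)$. Take expectations, and drop the two conditional mutual informations.
\end{proof}

Proposition~\ref{prop:saving} needs some notation. Let $\rho_2$ be centered and log-concave, and fix distinct points $z_1,\dots,z_N$. For $\psi\in\R^N$, define
\[
\psi^*(u)\defeq\max_j\{\langle u,z_j\rangle-\psi_j\}\,,\qquad C_j(\psi)\defeq\{u:\langle u,z_j\rangle-\psi_j=\psi^*(u)\}\,.
\]
For a positive probability vector $\nu$, let $m(\nu)\defeq(\sum_j\nu_j\|z_j\|^4)^{1/4}$. Let $\cC(\nu)$ be the maximum of $\E\langle U,Z\rangle$ over couplings of $\rho_2$ and $\nu$. Semi-discrete duality gives
\[
\cC(\nu)=\min_\psi\int\psi^*\dd\rho_2+\sum_j\nu_j\psi_j\,.
\]
The objective is convex and coercive modulo constants. It is differentiable because hyperplanes are null. So a minimizer exists, and it satisfies $\rho_2(C_j(\psi))=\nu_j$. We call a minimizer with $\int\psi^*\dd\rho_2=0$ a \emph{potential} of $\nu$. Integrate the inequality $\psi^*(u)+\psi_j\ge\langle u,z_j\rangle$ against $\rho_2$, and separately against $\nu$. We find that a potential satisfies
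\begin{align}\label{eq:basic}
\psi\ge0\,,\qquad\sum_j\nu_j\psi_j=\cC(\nu)\le m_\rho m(\nu)\,,\qquad-\psi^*(u)\le(\|u\|+m_\rho)\,m(\nu)\,.
\end{align}
Under an optimal coupling, $\psi(Z)=\langle U,Z\rangle-\psi^*(U)$. Hence
\begin{align}\label{eq:L2}
\|\psi\|_{L^2(\nu)}\le3\,m_\rho m(\nu)\,.
\end{align}

\begin{lemma}[Pointwise stability of potentials]\label{lem:stability}
Let $\psi,\psi'$ be potentials of $\nu,\nu'$, where $e^{-\delta}\le\nu_j'/\nu_j\le e^\delta$ for all $j$ and $0<\delta\le1/4$. Then, for every $i$,
\[
\psi_i-\psi_i'\le4\delta\Bigl[\psi_i'+m_\rho\bigl(2\|z_i\|+10\,m(\nu)+2\,m(\nu')\bigr)\Bigr]\,.
\]
\end{lemma}
\begin{proof}
Put $v=\psi-\psi'$, and let $a$ be a median of $v$ under $\nu$. Set $s=2\delta$, $r=2m_\rho$ and $R=2m(\nu)$. By Markov's inequality, $\rho_2(\|u\|\le r)\ge15/16$, and each of the sets
\[
B=\{j:v_j\le a,\ \|z_j\|\le R\}\,,\qquad B'=\{j:v_j\ge a,\ \|z_j\|\le R\}
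\]
has $\nu$-mass at least $7/16$.

\emph{Step 1: an auxiliary potential.} We construct $\chi\in\R^N$ such that
\begin{align}\label{eq:chi}
|\chi_j|\le r\|z_j\|\quad\text{for all }j\,,\qquad\rho_2(C_j(\chi))\ge\tfrac53\nu_j\quad\text{for }j\notin B\,.
\end{align}
If $B^c$ is empty, take $\chi=0$. Otherwise, let $\zeta\in\R^{B^c}$ solve the semi-discrete dual problem from $\rho_2$ conditioned on $\{\|u\|\le r\}$ to $\nu$ conditioned on $B^c$. The function $\bar\chi(z)=\sup_{\|u\|\le r}\{\langle u,z\rangle-\zeta^*(u)\}$ is $r$-Lipschitz. Set $\chi_j=\bar\chi(z_j)-\bar\chi(0)$.

Let $j\notin B$, and let $u\in C_j(\zeta)$ with $\|u\|\le r$. Then $\bar\chi(z_j)=\zeta_j$, and for every $i\le N$,
\[
\langle u,z_i\rangle-\bar\chi(z_i)\le\zeta^*(u)=\langle u,z_j\rangle-\bar\chi(z_j)\,.
\]
So $u\in C_j(\chi)$. It follows that $\rho_2(C_j(\chi))\ge\frac{15}{16}\nu_j/\nu(B^c)\ge\frac53\nu_j$.

\emph{Step 2: a maximum principle.} Let $\theta=(1-s)\psi+s\chi$. Cells are defined by inequalities that are jointly linear in $u$ and the weights, so $C_j(\theta)\supseteq(1-s)C_j(\psi)+sC_j(\chi)$. They are also cylinders over the span of the $z_i$. The Pr\'ekopa--Leindler inequality on this span gives, for $j\notin B$,
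\[
\rho_2(C_j(\theta))\ge(5/3)^s\nu_j>e^\delta\nu_j\ge\nu_j'\,,
\]
where we used $2\log(5/3)>1$. On the other hand, if $j$ maximizes $\theta-\psi'$, then $C_j(\theta)\subseteq C_j(\psi')$, and so $\rho_2(C_j(\theta))\le\nu_j'$. The maximum of $\theta-\psi'=v+s(\chi-\psi)$ is therefore attained on $B$. There it is at most $a+srR$, because $\psi\ge0$. Thus, for all $i$,
\begin{align}\label{eq:upper}
v_i\le a+s(\psi_i+r\|z_i\|+rR)\,.
\end{align}
Now construct $\chi'$ as in \eqref{eq:chi} with $B'$ in place of $B$, and let $\theta'=(1-s)\psi'+s\chi'$. For $j\notin B'$ we have $\rho_2(C_j(\theta'))\ge e^{-\delta}(5/3)^s\nu_j>\nu_j$. The same argument, applied to $\theta'-\psi$, gives
\begin{align}\label{eq:lowerv}
-v_i\le-a+s(\psi_i'+r\|z_i\|+rR)\,.
\end{align}

\emph{Step 3: the median.} Since $\psi$ is optimal for $\nu$ and both potentials are normalized, $\sum_i\nu_iv_i\le0$. Average \eqref{eq:lowerv} against $\nu$, and use $\nu\le2\nu'$ together with \eqref{eq:basic}. This gives $a\le s\,m_\rho(2m(\nu')+6m(\nu))$. Insert this bound and $\psi_i=\psi_i'+v_i$ into \eqref{eq:upper}. The claim follows since $s/(1-s)\le4\delta$.
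\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:saving}]
The quantity $\mathcal W-\E\,c_2(X_2,Y_2)$ is unchanged by translations of $\rho_2$ and $\mu_2$, so we center both. It then equals $\E\langle X_2,Y_2\rangle-\int\cC(\mu(\cdot|x_1))\dd\mu_1$, where $\cC$ is the maximal correlation with $\rho_2$.

Assumption \textbf{(L)} implies $\mu(\cdot|x_1)\le e^{L\sd(x_1,x_1')}\mu(\cdot|x_1')$. This inequality survives the replacement of $Y_2$ by $Q(Y_2)$, for any Borel map $Q$. Such a replacement changes the quantity above by at most $2m_\rho\|Q(Y_2)-Y_2\|_{L^2}$. Approximating in $L^4$, we may assume that $Y_2$ takes finitely many values, all of positive probability.

Let $\psi_{x_1}$ be the potential of $\mu(\cdot|x_1)$, and let $m(x_1)=m(\mu(\cdot|x_1))$. Lemma~\ref{lem:stability} shows that $\psi_{x_1}$ is unique and continuous in $x_1$. Both $m(X_1)$ and $m(Y_1)$ have $L^4$ norm $m_\mu$. Since $X_1$ and $X_2$ are independent, the quantity to be bounded is $\E\Gamma$, where
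\[
\Gamma\defeq\langle X_2,Y_2\rangle-\psi_{X_1}^*(X_2)-\psi_{Y_1}(Y_2)\,.
\]
Write $\delta=L\sd(X_1,Y_1)$. If $\delta\le1/4$, then Lemma~\ref{lem:stability} gives $\Gamma\le\psi_{X_1}(Y_2)-\psi_{Y_1}(Y_2)\le4\delta H_1$, with
\[
H_1\defeq\psi_{Y_1}(Y_2)+m_\rho\bigl(2\|Y_2\|+10\,m(X_1)+2\,m(Y_1)\bigr)\,.
\]
If $\delta>1/4$, then \eqref{eq:basic} gives $\Gamma\le H_2\le4\delta H_2$, with
\[
H_2\defeq\|X_2\|\|Y_2\|+(\|X_2\|+m_\rho)\,m(X_1)\,.
\]
By \eqref{eq:L2} and H\"older's inequality, $\|H_1\|_{L^2}\le17m_\rho m_\mu$ and $\|H_2\|_{L^2}\le3m_\rho m_\mu$. Hence $\|H_1\vee H_2\|_{L^2}\le18m_\rho m_\mu$, and the Cauchy--Schwarz inequality gives $\E\Gamma\le72\,m_\rho m_\mu L\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For $\eps>0$, apply Proposition~\ref{prop:transfer} with $\ell=\log w$. Here $\cE(Y_1,Y_2)=I(X_1;X_2)=0$, so
\begin{align}\label{eq:K}
K\le L\,\E\,\sd(X_1,Y_1)\le L\Delta\,.
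\end{align}
This extends to $\eps=0$, because $K$ is lower semicontinuous and $\sd(X_1,Y_1)$ is bounded in $L^2$.

Next, set $X_1=Y_1$ and couple the second blocks optimally given $Y_1$. These couplings can be chosen measurably \citep[Corollary~5.22]{villani}. This competitor shows that $\OT_0\le t\mathcal W$. Therefore
\begin{align}\label{eq:Delta}
\tfrac12\Delta^2\le t\bigl(\mathcal W-\E\,c_2(X_2,Y_2)\bigr)+\kappa\,.
\end{align}

(i) Proposition~\ref{prop:saving} and \eqref{eq:Delta} give $\Delta\le144\,m_\rho m_\mu Lt+\sqrt{2\kappa}$. Now use \eqref{eq:K}.

(ii) Given $X_1=x_1$, the pair $(X_2,Y_2)$ couples $\rho_2$ with $q(\cdot|x_1)$. Glue it to a maximal coupling of $q(\cdot|x_1)$ and $\mu(\cdot|x_1)$. This shows that
\[
\mathcal W-\E\,c_2(X_2,Y_2)\le D\,\TV(q,\mu)\le D\sqrt{K/2}\,.
\]
By \eqref{eq:K} and \eqref{eq:Delta}, $K^2\le DL^2t\sqrt{2K}+2L^2\kappa$. One of the two terms on the right is at least $K^2/2$, and the claim follows.
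\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mu_1$ be uniform on $[0,1]$, and let $\mu_2=\rho_2$. For an integer $k\ge1$, set
\[
w=1+\beta H\,,\qquad H(y)=\cos(2\pi ky_1)\cos(\pi y_2)\,,\qquad\beta=\frac L{4\pi k}\,.
\]
Our choices of $k$ will give $\beta\le1/2$, so that \textbf{(L)} holds. Take $X_2=Y_2$, and let $X_1$ be the conditional distribution function of $Y_1$ given $Y_2$, evaluated at $Y_1$. This is a coupling of $\rho$ and $\mu$ with $|X_1-Y_1|\le\beta/(2\pi k)$. Every optimal plan therefore satisfies $\E|X_2-Y_2|^2\le\beta^2/(4\pi^2k^2t)$. Moreover, $\int H\dd\rho=0$ and $\int H\dd\mu\ge\beta/4$, while
\[
\int H\dd q=\E[H(X_1,Y_2)-H(X_1,X_2)]\le\pi\,\E|X_2-Y_2|\,.
\]
If the right side is at most $\beta/8$, then $\TV(q,\mu)\ge\beta/16$.

(i) The right side is at most $\beta/(2k\sqrt t)$. Take $k=\lceil4/\sqrt t\rceil$, which gives $\beta\asymp L\sqrt t$.

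(ii) Here $|X_2-Y_2|=|X_2-Y_2|^2$, so the right side is at most $\beta^2/(4\pi k^2t)$. Take $k=\lceil(L/t)^{1/3}\rceil$. Then $k^2t\ge\beta$ and $\beta\asymp(L^2t)^{1/3}$.
\end{proof}

\section{Proofs from Section~\ref{sec:finite}}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $Lh\sqrt{d_1}\le1$, since otherwise the bound is trivial. Laws and informations are conditional on the sample, and $\E$ also averages over the sample. Let $\gamma_s$ be the density of $N(0,s\eps A_t^{-2})$, and let $\gamma=\gamma_{\tau(1-\tau)}$. Write $\rho_n,\mu_n$ for the empirical measures, and let $\sfp(\cdot|x_1)=\mu^\sigma(\cdot|x_1)$. By \textbf{(L)}, the log-density of $\sfp$ is $L$-Lipschitz in $x_1$.

\emph{Step 1: the in-sample bridge is a four-cycle.} Let $(X,Y)=(X^{(i)},Y^{(j)})$ follow the empirical entropic plan. Comparison with the matching $i=j$ gives $\E\,c_t(X,Y)\le\Lambda$. Let $B$ be an independent standard Brownian bridge. Let $S$ and $Z$ be the values of $(1-s)X+sY+\sqrt\eps A_t^{-1}B_s$ at $s=\tau$ and $s=1-\tau$. The density of $(i,S,Z,j)$ is proportional to
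\[
e^{\hat f_i/\eps}\,\gamma_\tau(S-X^{(i)})\,\gamma_{1-2\tau}(Z-S)\,\gamma_\tau(Y^{(j)}-Z)\,e^{\hat g_j/\eps}\,.
\]
Sum over $i$ and $j$. Since $\gamma_{1-2\tau}$ factorizes over the two blocks, $(S,Z)$ is a four-cycle. The same formula shows that steps 2 and 3 of the estimator sample from the law of $Z$ given $S$.

\emph{Step 2: its marginals are close to kernel estimators.} Given $(X,Y)$, the vector $S$ is Gaussian with mean $X+\tau(Y-X)$ and covariance $h^2A_t^{-2}$. The same holds for $Z$ with $X$ and $Y$ exchanged. By joint convexity of relative entropy,
\begin{align}\label{eq:shift}
\E\,\KL(\Law(S)\|\rho_n*\gamma)\ \vee\ \E\,\KL(\Law(Z)\|\mu_n*\gamma)\le\frac{\tau^2\Lambda}{h^2}\le\frac{2\tau\Lambda}\eps\,.
\end{align}
Let $\nu\in\{\rho,\mu\}$, and partition its support into at most $\cN$ cells of diameter at most $h$. For $y$ in a cell $P$ of positive mass, Jensen's inequality gives
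\[
\int\frac{\gamma(z-y)^2}{\nu*\gamma(z)}\dd z\le\frac1{\nu(P)^2}\int_P\int\frac{\gamma(z-y)^2}{\gamma(z-y')}\dd z\dd\nu(y')\le\frac e{\nu(P)}\,,
\]
because the inner integral equals $\exp(\|A_t(y-y')\|^2/h^2)$. Integrating in $y$ and computing the variance of $\nu_n*\gamma$, we obtain
\begin{align}\label{eq:variance}
\E\log\int\frac{(\nu_n*\gamma)^2}{\nu*\gamma}\le\frac{e\cN}n\,.
\end{align}

\emph{Step 3: applying the identity.} We use the variational inequality $\int F\dd a\le\KL(a\|b)+\log\int e^F\dd b$. Take $a=\Law(S)$, $b=\rho_n*\gamma$ and $F=\log(b/(\rho*\gamma))$. Since $\rho*\gamma$ is a product measure, \eqref{eq:shift} and \eqref{eq:variance} give
\begin{align}\label{eq:start}
\E\,I(S_1;S_2)\le\E\,\KL(\Law(S)\|\rho*\gamma)\le\frac{4\tau\Lambda}\eps+\frac{e\cN}n\,.
\end{align}
Next, let $\bar\mu=\mu*\gamma$ and $\tilde\mu(z)=\bar\mu_1(z_1)\,\sfp(z_2|z_1)$. The Lipschitz property of $\log\sfp$ gives
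\[
\frac{\bar\mu(z)}{\tilde\mu(z)}\le\E\bigl[e^{Lh\|G_1\|}\,\big|\,V+hG_1=z_1\bigr]\,,
\]
where $V\sim\mu_1$ and $G_1\sim N(0,I_{d_1})$ are independent. By Gaussian concentration,
\[
\log\int\frac{\bar\mu^2}{\tilde\mu}\le Lh\sqrt{d_1}+\tfrac12L^2h^2\le2Lh\sqrt{d_1}\,.
\]
Now take $a=\Law(Z)$ and $b=\mu_n*\gamma$. Apply the variational inequality to $\log(b/\bar\mu)$ and to $\log(\bar\mu/\tilde\mu)$. With the chain rule, this gives
\[
\cE(Z_1,Z_2)\le\KL(a\|\tilde\mu)\le3\,\KL(a\|b)+\log\int\frac{b^2}{\bar\mu}+\log\int\frac{b\,\bar\mu}{\tilde\mu}\,.
\]
Since $\E\,b=\bar\mu$, Jensen's inequality yields
\[
\E\,\cE(Z_1,Z_2)\le\frac{6\tau\Lambda}\eps+\frac{e\cN}n+2Lh\sqrt{d_1}\,.
\]
Also, $\E\|Z_1-S_1\|\le\sqrt{2\Lambda}+2h\sqrt{d_1}$. The law of $Z_2$ has a positive density, so Proposition~\ref{prop:transfer} applies to $(S,Z)$ and $\sfp$. It gives
\begin{align}\label{eq:insample}
\E\,\cE(S_1,Z_2)\lesssim L\sqrt\Lambda+Lh\sqrt{d_1}+\frac{\tau\Lambda}\eps+\frac{\cN}n\,.
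\end{align}

\emph{Step 4: a new observation.} Run the estimator at a fresh $V\sim\mu_1$. Then $S'\sim\rho*\gamma$, and the pairs $(S,Z)$ and $(S',Z')$ have the same transition kernel. Their laws are thus at total variation distance $\omega\defeq\TV(\Law(S),\rho*\gamma)$. By the triangle inequality and Pinsker's inequality,
\[
\TV\bigl(\Law(S_1',Z_2'),\ \Law(S_1')\otimes\sfp\bigr)\le\sqrt{\cE(S_1,Z_2)/2}+2\omega\,.
\]
Given $S_1'$, the output $Z_2'$ is independent of $V$. Moreover, $\TV(\sfp(\cdot|S_1'),\sfp(\cdot|V))\le L\|S_1'-V\|$. By convexity of total variation,
\[
\int\TV\bigl(\hat q(\cdot|x_1),\sfp(\cdot|x_1)\bigr)\dd\mu_1(x_1)\le\sqrt{\cE(S_1,Z_2)/2}+2\omega+Lh\sqrt{d_1}\,.
\]
Take expectations. Bound the first term by \eqref{eq:insample}, and bound $\omega$ by Pinsker's inequality and \eqref{eq:start}.
\end{proof}

\end{document}
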